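# The Price of Output Feedback in Safe Adaptive Optimal Control of Known Input-Constrained Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper quantifies the cost of controlling a safety-critical, input-constrained, control-affine system from outputs instead of states. The model is known, the data are twice continuously differentiable, the linearization is stabilizable, and the state cost dominates a positive definite quadratic. An observer with a known nonincreasing error bound $\xi(t)$ is assumed available. A critic-only controller is developed whose performance is governed by the time $\tau$ at which $\xi(\tau)=\tau$.

Suppose that $\tau$ is small, the critic is fine enough, and the learning gain is large. Then, on a compact set of initial states, the true state is safe at all times, the input bounds hold, and the state converges exponentially whenever $\xi$ does. Neither an excitation condition nor a differentiable value function is required. With a reciprocal barrier and dynamics of at most quadratic growth, any prescribed compact set of safely regulable states can be covered.

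On a fixed horizon, and up to the critic error, the regret against the full-state optimum is $O(\tau)$ in the worst case and $O(\int_0^\tau\min\{1,\xi\}\,dt)$ on average over initial states. No causal controller improves either order if the optimal feedback jumps in a direction that the sensor cannot resolve better than $\xi$. For triangular systems with observability index $d\ge2$, noise level $\nu$, and such a jump, the minimax regret has order $\nu^{1/d}$. Its averaged counterpart has order $\nu\ln(1/\nu)$ for $d=2$ and $\nu^{1/(d-1)}$ for $d\ge3$.

*Key words:* Optimal control; adaptive control; state estimation; safety; regret.

## 1 Introduction

Safe, learning-based optimal control (SLOC) seeks controllers that respect state and input constraints while learning to minimize a cost. When only outputs are measured, such a controller must act before it knows the state. A vehicle that faces an obstacle, for example, can turn at once and risk choosing the worse side, or wait for a better estimate and lose time. Boundedness of the closed loop says nothing about either loss. This motivates upper bounds on the loss, together with lower bounds that show how much of it is unavoidable.

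### Related Work on SLOC

Under full-state feedback, safety is commonly pursued through a barrier in the cost [2] or a separate safeguarding controller [3]. The recent method in [4] combines an approximate value function with barrier constraints, and establishes approximate optimality and asymptotic stability where those constraints are inactive. Cost bounds that allow nonsmooth value functions appear in [5] and [6], the latter using smoothed value functions and errors integrated over initial states. Set-oriented and symbolic methods [7,8] approximate value functions by shortest-path computations on finite graphs. These results do not determine the cost of running an observer in the loop.

### SLOC with State Estimates

The starting point of this paper is the work of Ogri, Qureshi, Bell, and Kamalapurkar [1], which combines an exponentially convergent observer, a robustified barrier, and a critic trained on simulated experience. Its main result, [1, Theorem 12], assumes a continuously differentiable value function, a rank condition that cannot be guaranteed in advance, and a gain condition. It concludes that the state, the estimation error, and the weight error are locally uniformly ultimately bounded. The statement includes neither invariance of the safe set nor a bound on the cost.

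Safety under estimation error is established for an unknown drift and unconstrained inputs in [9], which builds on [10] and gives up optimality in exchange. Output-feedback backup barrier functions [11] and output-feedback predictive control [12] enforce state and input constraints together. These works do not identify the least achievable excess cost.

Qualitative results on performance are classical. High-gain observers recover state-feedback trajectories [13], near-optimal discontinuous feedback tolerates sufficiently small measurement errors [14], and logic-based switching gives robust obstacle avoidance [15]. Regret-optimal measurement feedback is studied for unconstrained linear systems in [16], and the value of delaying a choice between two rewards under noisy observations is studied in [17]. Matching upper and lower regret rates for the constrained nonlinear problem considered here do not appear to be available.

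### Contribution

A new controller is developed, for which the conclusion of [1, Theorem 12] is strengthened in three ways.

1. **Safety and convergence.** Ultimate boundedness is replaced by safety of the true state and, for an exponentially convergent observer, exponential convergence to the origin. The rank condition and differentiability of the value function are removed, and the critic starts untrained. Under the barrier and growth conditions of Lemma 2, the result is semiglobal in the largest possible domain (Theorem 12).
2. **Regret.** The excess cost over the full-state optimum is bounded at every initial state by an explicit functional of the observer error bound, plus the critic error (Theorem 12).
3. **Sharpness.** The resulting rates are optimal among all causal controllers, for each system whose optimal feedback jumps in a poorly observed direction. Different, also matching, rates hold when the value function is twice continuously differentiable and the optimal feedback varies in such a direction (Theorem 15 and Corollary 16).

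The upper bounds require a sufficiently accurate or fast observer, a sufficiently fine critic, and a sufficiently large learning gain. Relative to [1], the additional hypotheses are twice continuously differentiable data, a stabilizable linearization, and a quadratic lower bound on the state cost. Both benchmark problems in [1] have these properties.

Several tools are borrowed. The saturated feedback formula and the use of a shrinking error bound follow [1]. The critic is an online form of the graph constructions in [7,8], and smoothing of value functions is used in [6]. The symmetric perturbation argument is standard in the theory of semiconcave functions [18], and the lower bounds adapt Le Cam's two-point method [19]. The new elements are the rule of smoothing the critic at scale $\xi(t)$ and committing to a trajectory when $\xi(t)=t$, and the matching rates that follow.

### Organization

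Section 2 states the problem, and Section 3 describes the observers. Section 4 develops a tracking estimate and its consequences for the value function. Section 5 constructs the controller, which is analyzed in Section 6. Section 7 proves the lower bounds, Section 8 gives analytical examples, and Section 9 discusses limitations.

### 1.1 Notation

The Euclidean norm and its induced norm are written $\|\cdot\|$, and gradients are row vectors. Open and closed balls are denoted by $\mathcal B(x,\rho)$ and $\overline{\mathcal B}(x,\rho)$, and $\oplus$ is the Minkowski sum.

The relation $a\lesssim b$ means $a\le cb$, and $a\asymp b$ means $a\lesssim b\lesssim a$. Unless stated otherwise, the generic constant $c$ depends only on the dynamics, the cost, and the objects fixed in Section 2.2. It does not depend on the initial state, the horizon, the observer, or the critic.

## 2 Problem Formulation and Preliminaries

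### 2.1 System Description

The system is
$$
\dot x=F(x,u):=f(x)+g(x)u,\qquad y=Cx+w,\qquad x(0)=x_0, \tag{1}
$$
with $x\in\mathbb R^n$ and $u\in\mathcal U:=[-\bar u,\bar u]^m$. The noise is measurable and satisfies $\|w(t)\|\le\nu$ for all $t$. The controller receives a prior estimate $x_p$ with $\|x_0-x_p\|\le\epsilon_0$, where $\epsilon_0=\infty$ is allowed. The setting of [1] is $\nu=0$.

The state is to remain in $\mathcal S^\circ:=\{x:h(x)>0\}$. The instantaneous cost is
$$
r(x,u):=Q(x)+B(x)+U(u),\qquad U(u):=2\bar u\sum_{i=1}^mR_i\int_0^{u_i}\tanh^{-1}(s/\bar u)\,ds, \tag{2}
$$
where $R:=\operatorname{diag}(R_1,\dots,R_m)>0$ and $B$ is a barrier.

**Assumption 1.** The functions $f,g,h,Q$ are known and of class $C^2$ on $\mathbb R^n$, and $B$ is known, nonnegative, and of class $C^2$ on $\mathcal S^\circ$. Moreover, $f(0)=0$, $h(0)>0$, $Q(0)=B(0)=0$, $Q(x)\ge\underline q\|x\|^2$ for some $\underline q>0$, and $(\nabla f(0),g(0))$ is stabilizable.

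The recentered logarithmic barrier of [1], taken at zero estimation error, is allowed. The function $U$ is continuous and convex on $\mathcal U$, increasing in each $|u_i|$, and smooth in the interior with $\nabla^2U\ge2R$. Hence $U(u)\ge u^\top Ru$, and the Hamiltonian $H(x,p,u):=pF(x,u)+r(x,u)$ is minimized over $\mathcal U$ by
$$
\pi(x,p):=-\bar u\tanh\Big(\frac{R^{-1}g(x)^\top p^\top}{2\bar u}\Big). \tag{3}
$$

A pair $(z,v)$ is *admissible* if $v:[0,\infty)\to\mathcal U$ is measurable, $\dot z=F(z,v)$, and $z(t)\in\mathcal S^\circ$ for all $t$. Its cost is $J(z,v):=\int_0^\infty r(z,v)\,dt$. The optimal value $V^*(x)\in[0,\infty]$ is the infimum of $J$ over admissible pairs starting at $x$. A state is *safely regulable* if some admissible trajectory starting there tends to the origin.

A *causal controller* is any rule that determines a $\mathcal U$-valued input on each interval $[0,t]$ from $x_p$ and $y|_{[0,t]}$, and for which closed-loop solutions exist and are unique. Its regret is
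$$
\mathcal R_T(x_0):=\sup_{x_p,\,w}\Big\{\int_0^Tr(x,u)\,dt+V^*(x(T))-V^*(x_0)\Big\}, \tag{4}
$$
with the value $+\infty$ if the state can leave $\mathcal S^\circ$ by time $T$. By dynamic programming, the expression in braces is nonnegative and nondecreasing in $T$. Integrals of $\mathcal R_T$ are understood as upper integrals, that is, as infima over measurable majorants.

### 2.2 Domain of Operation

Select $K$ such that $A_K:=\nabla f(0)+g(0)K$ is Hurwitz, and $P>0$ with $A_K^\top P+PA_K<0$. Let $\Phi(x):=x^\top Px$. Since $r(x,Kx)=O(\|x\|^2)$, the matrix $P$ can be scaled so that
$$
Kx\in\mathcal U,\qquad \nabla\Phi(x)F(x,Kx)\le-r(x,Kx) \tag{5}
$$
on a small ellipsoid $\mathcal E:=\{\Phi\le c_E\}\subset\mathcal S^\circ$ (cf. [20]). Thus, from any $x\in\mathcal E$, the feedback $K$ gives an admissible pair with cost at most $\Phi(x)$.

Let $\mathcal X_c$ be the union of all admissible trajectories with cost at most $c$, and define
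$$
c_\star:=\sup\{c:\mathcal X_c\text{ is contained in a compact subset of }\mathcal S^\circ\},\qquad \mathcal D:=\{V^*<c_\star\}.
$$

**Lemma 2.** *Under Assumption 1, $c_\star>0$, so $\mathcal D$ is a neighborhood of the origin. If, in addition, $\|f(x)\|+\|g(x)\|\le c(1+\|x\|^2)$ on $\mathcal S^\circ$ and*
$$
B(x)=\big(1/h(x)-1/h(0)\big)^2, \tag{6}
$$
*then $c_\star=\infty$ and $\mathcal D$ is the set of all safely regulable states.*

**PROOF.** A trajectory with finite cost satisfies $\liminf_{t\to\infty}\|z(t)\|=0$. Take $\rho$ with $\overline{\mathcal B}(0,2\rho)\subset\mathcal S^\circ$. If the trajectory visits the complement of this ball, it must later cross the shell $\rho\le\|z\|\le2\rho$. There the speed is bounded and $r\ge\underline q\rho^2$, so the crossing costs at least a fixed positive amount. Hence $c_\star>0$.

For the second claim, consider the pairs whose cost is at most a given number. Outside the unit ball, $\|\dot z\|\le c\|z\|^2\le cr/\underline q$. Integration up to the next visit to the unit ball bounds these trajectories uniformly. Consequently, $h(z(t+s))\le h(z(t))+M's$ for some $M'$. Since $B\ge1/(4h^2)$ when $h\le h(0)/2$, and $s^{-2}$ is not integrable at zero, $h(z(t))$ is uniformly bounded away from zero. Thus $c_\star=\infty$.

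Finally, each of the properties "$V^*(x)<\infty$" and "$x$ is safely regulable" is equivalent to $\mathcal E$ being reachable from $x$ within $\mathcal S^\circ$. ∎

For the rest of the paper, fix $0<c_0<c_1<\overline W<c_\star$, shrink $\mathcal E$ so that $c_E<\overline W$, and set
$$
\mathcal K:=\{V^*\le c_0\},\qquad \Omega:=\{V^*\le c_1\}.
$$
Initial states are taken in $\mathcal K$. By Lemma 8 below, $\mathcal K$ can be made to contain any given compact subset of $\mathcal D$.

Fix also a compact set $\mathcal X\subset\mathcal S^\circ$ that contains $\mathcal X_{\overline W}\oplus\overline{\mathcal B}(0,\rho_X)$ for some $\rho_X>0$. Let $M>0$ bound $\|F\|$ on $\mathcal X\times\mathcal U$, and let $\ell$ be a Lipschitz constant on $\mathcal X$ for $Q+B$ and for every $F(\cdot,u)$. Under any input, trajectories from $\mathcal K$ stay in $\mathcal X$ up to the time $t_X:=\min\{1,\rho_X/M\}$.

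## 3 Observer Design with Known Error Bounds

An observer is a finite-dimensional system with locally Lipschitz dynamics and readout. It is driven by $(t,y,u)$, is initialized from $x_p$ and $y(0)$, and produces an estimate $\hat x$. Let $\tilde x:=x-\hat x$.

**Assumption 3.** There are an observer and a known continuous, positive, nonincreasing function $\xi$ such that, for all $x_0\in\mathcal K$ and all allowed priors, noises, and inputs, the observer solution exists and $\|\tilde x(t)\|\le\xi(t)$ for as long as $x$ remains in $\mathcal X$.

Let $\bar\xi:=\min\{1,\xi\}$. The *decision time* $\tau>0$ is the unique solution of
$$
\xi(\tau)=\tau. \tag{7}
$$
The next definition is needed only for the lower bounds. It says that $\xi$ reflects a limitation of the sensor, and not merely of the observer.

**Definition 4.** The sensor is *$\xi$-blind* along a unit vector $\mathbf n$, with constant $\beta\in(0,1]$, if the following holds whenever $0<t\le t_X$, $0\le s\le\beta\xi(t)$, and $x\pm s\mathbf n\in\mathcal K$. First, $s\le\epsilon_0$. Second, under any common input, the noise-free outputs from the initial states $x\pm s\mathbf n$ differ by at most $\nu$ on $[0,t]$.

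**Remark 5.** The bound used in [1, (27)–(28)] is Assumption 3 with $\nu=0$ and
$$
\xi(t)=c_\xi\epsilon_0\exp(-\alpha t),\qquad c_\xi\ge1. \tag{8}
$$
Only this bound is used here, and not the matrix inequality from which it is derived in [1]. If shifts of the initial state along $\mathbf n$ do not affect the output, then the sensor is $\xi$-blind along $\mathbf n$ with $\beta=1/c_\xi$.

For noisy measurements, the system is called *triangular with index $d$* if $x=(x^{(1)},\dots,x^{(d)})$, $Cx=x^{(1)}$, and
$$
\dot x^{(i)}=A_ix^{(i+1)}+\varphi_i(x^{(1)},\dots,x^{(i)},u)\quad(i<d),\qquad \dot x^{(d)}=\varphi_d(x,u),
$$
where the constant matrices $A_i$ have full column rank. The following lemma uses the high-gain observer of [21] with a decreasing gain.

**Lemma 6.** *Let the system be triangular with index $d$, and let $0<\nu\le1$ and $\epsilon_0=\infty$. Then Assumption 3 holds with*
$$
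\xi(t)=c_\xi\,\nu\Big(1+\frac1{t+\nu}\Big)^{d-1}, \tag{9}
$$
*and the sensor is $\xi$-blind along every unit vector in the last block. The constants $c_\xi$ and $\beta$ do not depend on $\nu$.*

**PROOF.** Write the dynamics as $\dot x=Ax+\varphi(x,u)$, where $A$ has superdiagonal blocks $A_i$. The pair $(A,C)$ is observable, so some $L$ makes $A-LC$ Hurwitz. Let $\Pr$ be the coordinatewise projection onto a cube containing $\mathcal X$. For $\theta\ge1$, the matrix $\Theta:=\operatorname{diag}(I,\theta I,\dots,\theta^{d-1}I)$ satisfies $\Theta^{-1}A\Theta=\theta A$ and $C\Theta=C$. Triangularity gives
$$
\|\Theta^{-1}(\varphi(x,u)-\varphi(\Pr(x'),u))\|\lesssim\|\Theta^{-1}(x-x')\|,\qquad x\in\mathcal X,\ x'\in\mathbb R^n. \tag{10}
$$

Take $\theta(t)=\theta_0(1+1/(t+\nu))$ with $\theta_0\ge1$, and
$$
\dot{\hat x}=A\hat x+\varphi(\Pr(\hat x),u)+\theta\Theta L(y-C\hat x),\qquad \hat x(0)=(y(0),0,\dots,0).
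$$
Both $1$ and $|\dot\theta|/\theta$ are at most $\theta/\theta_0$. Hence $\psi:=\Theta^{-1}\tilde x$ satisfies
$$
\|\dot\psi-\theta(A-LC)\psi+\theta Lw\|\lesssim(\theta/\theta_0)\|\psi\|.
$$
For a large fixed $\theta_0$, a quadratic Lyapunov function $\Lambda(\psi)$ for $A-LC$ therefore obeys $\dot\Lambda\le-c\theta(\Lambda-c'\nu^2)$. Since $\|\psi(0)\|\le\nu+\|x_0\|/\theta(0)\lesssim\nu$, it follows that $\|\psi(t)\|\lesssim\nu$. The inequality $\|\tilde x\|\le\theta^{d-1}\|\psi\|$ yields (9).

For blindness, fix $t\le t_X$ and use the constant value $\theta=1/t$. By (10), the scaled difference $\psi$ of the two trajectories in Definition 4 satisfies $\|\dot\psi\|\lesssim\theta\|\psi\|$, with $\|\psi(0)\|=2st^{d-1}$. By Grönwall's inequality, their outputs differ by at most $cst^{d-1}$ on $[0,t]$. Since $\xi(t)t^{d-1}\le2^{d-1}c_\xi\nu$, a small enough $\beta$ makes this at most $\nu$. ∎

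## 4 Safe Control using Reference Trajectories

### 4.1 Tracking under Input Constraints

A reference input may saturate and leave no room for feedback. Feedback is therefore applied only when the reference state and input are both small. A bound on the cost of the reference limits the total time without feedback.

By continuity, there are $\lambda>0$ and $\rho_1\in(0,\bar u/4]$ such that $2\lambda P\le\underline qI$, and such that $A':=\nabla_xF(z,v)+g(z)K$ satisfies $A'^\top P+PA'\le-4\lambda P$ whenever $\|z\|+\|v\|\le\rho_1$.

Given an admissible pair $(z,v)$, let $\sigma(t):=1$ if $\|z(t)\|+\|v(t)\|\le\rho_1$, and $\sigma(t):=0$ otherwise. For $e_0\in\mathbb R^n$ and a measurable signal $\eta$, consider
$$
\dot x=F(x,u),\qquad u=v+\sigma K(x-z-\eta),\qquad x(0)=z(0)+e_0, \tag{11}
$$
and denote the cost of $(x,u)$ by $\mathcal J(e_0,\eta)$.

**Lemma 7.** *There is $\rho_2\in(0,1]$ such that the following holds whenever $J(z,v)\le\overline W$, $\|e_0\|\le\rho_2$, and $\sup_t\|\eta(t)\|\le\rho_2$. The pair $(x,u)$ is admissible, and $e:=x-z$ satisfies $\|e\|\le\rho_X/2$ and*
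$$
\|e(t)\|\lesssim\exp(-\lambda t)\|e_0\|+\int_0^t\exp(-\lambda(t-s))\|\eta(s)\|\,ds. \tag{12}
$$
*Furthermore, $\mathcal J(e_0,0)-J(z,v)\lesssim\|e_0\|$, and for $\eta\in L^2$,*
$$
\mathcal J(e_0,\eta)+\mathcal J(-e_0,-\eta)-2J(z,v)\lesssim\|e_0\|^2+\|\eta\|_{L^2}^2. \tag{13}
$$

**PROOF.** Let $A_\sigma:=\nabla_xF(z,v)+\sigma g(z)K$. While $\|e\|\le\rho_X$, Taylor's theorem gives
$$
\dot e=A_\sigma e-\sigma g(z)K\eta+\mathsf r,\qquad \|\mathsf r\|\lesssim\|e\|^2+\|\eta\|^2. \tag{14}
$$
Since $\|z\|^2+\|v\|^2\lesssim r(z,v)$, the set $\{\sigma=0\}$ has measure at most a constant. Along the linear system $\dot e=A_\sigma e$, the function $\Phi(e)$ decays at rate $4\lambda$ when $\sigma=1$, and grows at a bounded rate when $\sigma=0$. The transition matrix of $A_\sigma$ is thus bounded by $c\exp(-2\lambda(t-s))$, uniformly over the references.

While $\|e\|$ is below a sufficiently small constant, variation of constants yields
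$$
\|e(t)\|\le E(t):=c\exp(-2\lambda t)\|e_0\|+\int_0^t\exp(-2\lambda(t-s))\big(c\|\eta\|+\lambda\|e\|\big)\,ds.
$$
Then $\dot E\le-\lambda E+c\|\eta\|$, which gives (12) and $\|e\|\lesssim\rho_2$. For small $\rho_2$, the smallness condition on $e$ is therefore never violated, $\|e\|\le\rho_X/2$, and $u\in\frac12\mathcal U$ whenever $\sigma=1$. When $\sigma=0$, $u=v$. Hence $(x,u)$ is admissible.

Put $\mathsf a:=\|e_0\|+\|\eta\|_{L^2}$, and let $e_1$ solve (14) with $\mathsf r$ omitted and $e_1(0)=e_0$. Young's convolution inequality gives
$$
\|e\|_{L^2}+\|e_1\|_{L^2}\lesssim\mathsf a,\qquad \|e-e_1\|_{L^1}\lesssim\|\mathsf r\|_{L^1}\lesssim\mathsf a^2.
$$
Let $b_1:=\nabla(Q+B)(z)$. Let $b_2:=\nabla U(v)K$ when $\sigma=1$, and $b_2:=0$ otherwise. Then $\|b_1\|+\|b_2\|\lesssim\|z\|+\|v\|$, so both signals are uniformly bounded in $L^\infty$ and in $L^2$. Since $U$ is smooth on $\frac12\mathcal U$,
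$$
|r(x,u)-r(z,v)-b_1e-b_2(e-\eta)|\lesssim\|e\|^2+\|\eta\|^2.
$$
Integrating, and replacing $e$ by $e_1$ in the linear terms, gives
$$
|\mathcal J(e_0,\eta)-J(z,v)-\mathcal L(e_0,\eta)|\lesssim\mathsf a^2,\qquad \mathcal L(e_0,\eta):=\int_0^\infty\big(b_1e_1+b_2(e_1-\eta)\big)\,dt.
$$
The functional $\mathcal L$ is linear, and $|\mathcal L|\lesssim\mathsf a$ by the Cauchy–Schwarz inequality. Both cost estimates follow. ∎

### 4.2 Regularity of the Optimal Value Function

**Lemma 8.** *The set $\mathcal D$ is open, $V^*$ is locally Lipschitz on $\mathcal D$, and $\mathcal K$ and $\Omega$ are compact. There are $\rho_0,c_V>0$ such that, for every $x\in\mathcal K$, the ball $\mathcal B(x,5\rho_0)$ lies in $\Omega$, and on this ball $V^*$ is $c_V$-Lipschitz and $c_V\|\cdot\|^2-V^*$ is convex. At each $x\in\Omega$ where $V^*$ is differentiable, the optimal feedback $u^*(x):=\pi(x,\nabla V^*(x))$ satisfies, for all $u\in\mathcal U$,*
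$$
H(x,\nabla V^*(x),u^*(x))=0,\qquad H(x,\nabla V^*(x),u)\ge(u-u^*(x))^\top R(u-u^*(x)). \tag{15}
$$

**PROOF.** Let $V^*(x)<\overline W$ and $\|e_0\|\le\rho_2$. Applying Lemma 7 with $\eta=0$ along a minimizing sequence of references gives
$$
V^*(x+e_0)\le V^*(x)+c\|e_0\|,\qquad V^*(x+e_0)+V^*(x-e_0)-2V^*(x)\le c\|e_0\|^2.
$$
The first inequality shows that $\{V^*<\overline W\}$ is open, that $V^*$ is locally Lipschitz there, and that the subsets $\mathcal K$ and $\Omega$ of $\mathcal X$ are closed. It also gives the inclusion and the Lipschitz bound on $\mathcal B(x,5\rho_0)$ for small $\rho_0$. The second inequality gives midpoint convexity of the continuous function $c_V\|\cdot\|^2-V^*$, and hence convexity. The claims about $\mathcal D$ follow because $\overline W<c_\star$ is arbitrary.

At a point of differentiability, divide the identity
$$
0=\inf_u\Big\{\int_0^tr\,ds+V^*(x(t))-V^*(x)\Big\}
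$$
by $t$. Uniformly in the input, the quotient equals $t^{-1}\int_0^tH(x,\nabla V^*(x),u(s))\,ds+o(1)$ as $t\to0$. Thus $\min_uH=0$. The inequality in (15) follows from $\nabla^2U\ge2R$. ∎

The following consequence of [23, Proposition 2.1.2 and Theorem 2.5.1] is called the *chain rule* below. If $V$ is locally Lipschitz and $x(\cdot)$ is absolutely continuous, then for almost every $t$, $\frac d{dt}V(x(t))=p\dot x(t)$ for some $p$ in the convex hull of the limits of $\nabla V(s)$, as $s\to x(t)$ through points of differentiability.

For $x\in\mathcal K$ and $0<\rho\le\rho_0$, the nonsmoothness of $V^*$ at scale $\rho$ is measured by
$$
\omega(x,\rho):=\rho+\operatorname{diam}\{\nabla V^*(s):s\in\mathcal B(x,\rho),\ V^*\text{ is differentiable at }s\}.
$$
This function is lower semicontinuous, and hence measurable. For $\rho>\rho_0$, set $\omega(x,\rho):=1$.

**Lemma 9.** *For all $\rho>0$, $\sup_{\mathcal K}\omega(\cdot,\rho)\lesssim1$ and $\int_{\mathcal K}\omega(x,\rho)\,dx\lesssim\min\{1,\rho\}$.*

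**PROOF.** Only the integral bound for $\rho\le\rho_0$ needs proof. Let $\Psi:=c_V\|\cdot\|^2-V^*$, let $\mathsf A_\rho$ denote averaging over balls of radius $\rho$, and put $D:=\mathsf A_{4\rho}\Psi-\Psi$. Convexity gives $D\ge0$ on $\mathcal K\oplus\mathcal B(0,\rho_0)$. Take a smooth $\vartheta\ge0$, compactly supported in this set and equal to one on $\mathcal K$. Since averaging is self-adjoint,
$$
\int_{\mathcal K}D\,dx\le\int\vartheta D\,dx=\int\Psi\,(\mathsf A_{4\rho}\vartheta-\vartheta)\,dx\lesssim\rho^2.
$$

For $x\in\mathcal K$, subtract from $\Psi$ a supporting affine function at $x$. The result $\Psi_x$ is convex and nonnegative on $\mathcal B(x,4\rho)$, with mean $D(x)$. Thus $\Psi_x\le\mathsf A_{2\rho}\Psi_x\le2^nD(x)$ on $\mathcal B(x,2\rho)$. A step of length $\rho$ in the gradient direction then shows that $\|\nabla\Psi_x\|\le2^nD(x)/\rho$ on $\mathcal B(x,\rho)$. Hence $\omega(x,\rho)\lesssim\rho+D(x)/\rho$, and integration completes the proof. ∎

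## 5 Control Design

### 5.1 Value Function Approximation

The critic is specified by a step $\Delta\in(0,1]$, a depth $N$, and a mesh size $\varrho>0$. Let $\mathcal A$ be the finite set of points of $\mathcal U$ whose coordinates are integer multiples of $\Delta$. Let $\mathcal Z\subset\mathcal X$ be a finite set within distance $\varrho$ of every point of $\mathcal X$. Define radii by
$$
\varrho_N:=\varrho,\qquad \varrho_{j-1}:=\exp(\ell\Delta)\varrho_j+\varrho.
$$

A *node* is a pair $k=(z_k,j_k)\in\mathcal Z\times\{0,\dots,N\}$, where $j_k$ is called its layer. Each node has a cell $\mathcal C_k:=\overline{\mathcal B}(z_k,\varrho_{j_k})$ and a weight $\hat W_k$. The critic is
$$
\hat V(x,\hat W):=\min\Big(\{\overline W\}\cup\{\Phi(x):x\in\mathcal E\}\cup\{\hat W_k:x\in\mathcal C_k\}\Big). \tag{16}
$$

### 5.2 Bellman Errors from Simulated Experience

For a node $k$ in layer $j\ge1$ and $a\in\mathcal A$, simulate $\dot z=F(z,a)$ from $z_k$ on $[0,\Delta]$. The pair $(a,l)$ is a *transition* from $k$ if the following conditions hold:

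- $\overline{\mathcal B}(z(s),\varrho_{j-1})\subset\operatorname{Int}\mathcal X$ for all $s\in[0,\Delta]$;
- the node $l$ lies in layer $j-1$, and $\|z_l-z(\Delta)\|\le\varrho$.

Its price is $\mathsf c(k,a):=\int_0^\Delta r(z,a)\,ds+\ell\Delta\varrho_{j-1}$. By Grönwall's inequality, the input $a$ carries every state of $\mathcal C_k$ into $\mathcal C_l$, within $\mathcal X$, at a cost of at most $\mathsf c(k,a)$.

For $j_k\ge1$, define
$$
\mathcal T_k(\hat W):=\min\Big\{\overline W,\ \min_{(a,l)}\big(\mathsf c(k,a)+\hat W_l\big)\Big\},
$$
where the inner minimum runs over the transitions from $k$ and equals $+\infty$ if there are none. For $j_k=0$, let $\mathcal T_k:=\max_{\mathcal C_k}\Phi$ if $\mathcal C_k\subset\mathcal E$, and $\mathcal T_k:=\overline W$ otherwise.

The Bellman errors are $\hat\delta_k:=\mathcal T_k(\hat W)-\hat W_k$. Recursion on the layer shows that they all vanish at exactly one vector $W$, the ideal weights.

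### 5.3 Update Law for the Critic Weights

With a learning gain $k_c>0$, the weights evolve according to
$$
\dot{\hat W}_k=k_c\hat\delta_k,\qquad \hat W_k(0)=\overline W. \tag{17}
$$

Given a time $t_0$ and a point $z_0$ with $\hat V(z_0,\hat W(t_0))<\overline W$, the critic generates a simulated *reference* $(z,v)$ from $z(t_0)=z_0$ as follows.

1. If the minimum in (16) is attained by $\Phi$, go to step 3. Otherwise, let $k$ be a minimizing node.
2. While $j_k\ge1$, select a transition $(a,l)$ that minimizes $\mathsf c(k,a)+\hat W_l$ at the current weights, apply $v=a$ for a time $\Delta$, and replace $k$ by $l$.
3. Apply $v=Kz$ from then on.

Ties are broken by a fixed ordering.

**Lemma 10.** *The weights are nonincreasing, satisfy $\hat W_k\ge\mathcal T_k(\hat W)$, and obey*
$$
0\le\hat W_k(t)-W_k\le\overline W E_{j_k}(t),\qquad E_j(t):=\exp(-k_ct)\sum_{i=0}^j\frac{(k_ct)^i}{i!}. \tag{18}
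$$
*The reference is well defined and admissible, and its cost is at most $\hat V(z_0,\hat W(t_0))$. In particular, $\hat V(\cdot,\hat W(t))\ge V^*$ on $\Omega$ for all $t$.*

**PROOF.** From (17),
$$
\hat W_k(t)=\exp(-k_ct)\overline W+k_c\int_0^t\exp(-k_c(t-s))\,\mathcal T_k(\hat W(s))\,ds.
$$
Proceed by induction on the layer. The function $\mathcal T_k(\hat W(\cdot))$ is nonincreasing with values in $[W_k,\overline W]$. This is immediate in layer zero, and follows from the induction hypothesis in the other layers. The formula above then gives $\hat W_k(t)\ge\mathcal T_k(\hat W(t))\ge W_k$, so $\dot{\hat W}_k\le0$.

In layer $j$, the induction hypothesis also gives $\mathcal T_k(\hat W)-W_k\le\overline WE_{j-1}$, where $E_{-1}:=0$. Since $\dot E_j=k_c(E_{j-1}-E_j)$ and $E_j(0)=1$, comparison yields (18).

Suppose that the reference is in $\mathcal C_k$ at time $t$, with $\hat W_k(t)<\overline W$. Then $\mathcal T_k(\hat W(t))<\overline W$. If $j_k\ge1$, a transition therefore exists, and the selected one satisfies
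$$
\mathsf c(k,a)+\hat W_l(t+\Delta)\le\mathcal T_k(\hat W(t))\le\hat W_k(t).
$$
The same situation thus holds at time $t+\Delta$ with the node $l$. If $j_k=0$, then $\mathcal C_k\subset\mathcal E$ and $\Phi(z(t))\le\hat W_k(t)$. Summing these inequalities and using (5) proves the cost bound. ∎

The approximation error at the ideal weights is $\iota^*:=\sup_\Omega(\hat V(\cdot,W)-V^*)$.

**Lemma 11.** *For every $\mu>0$, the parameters $(\Delta,N,\varrho)$ can be selected so that $\iota^*\le\mu$.*

**PROOF.** It may be assumed that $\mu<\min\{c_E,\overline W-c_1\}$. For $x\in\Omega$, take an admissible pair $(z,v)$ from $x$ with cost at most $V^*(x)+\mu/4$. Since $\int_0^\infty\Phi(z)\,dt\lesssim1$, there is a time $t_1\le T_\mu$ with $\Phi(z(t_1))\le\mu/4$, where $T_\mu$ does not depend on $x$. Let $N:=\lceil T_\mu/\Delta\rceil$ and $j:=\lceil t_1/\Delta\rceil$. Below, $c_\mu$ denotes constants independent of $x$, $\Delta$, and $\varrho$.

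On each of the first $j$ steps, replace $v$ by its average, and round each coordinate toward zero to a multiple of $\Delta$. The resulting input $v'$ takes values in $\mathcal A$. By Jensen's inequality and the monotonicity of $U$, its control cost on $[0,j\Delta]$ does not exceed that of $v$.

Moreover, $\|\int_0^t(v'-v)\,ds\|\le c_\mu\Delta$. Integration by parts gives the same type of bound for $\int_0^tg(z)(v'-v)\,ds$. For small $\Delta$, Grönwall's inequality then shows that the trajectory $z'$ from $x$ under $v'$ satisfies $\|z'-z\|\le c_\mu\Delta\le\rho_X/2$ on $[0,j\Delta]$.

Start from a node in layer $j$ whose center is within $\varrho$ of $x$. Apply the values of $v'$, moving after each simulation to a nearest point of $\mathcal Z$ in the next layer. By induction, the cells contain $z'$ at the step times, and the simulations stay within $\varrho_0$ of $z'$. If $\varrho_0<\rho_X/4$, all these moves are transitions.

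On the last cell, $\Phi\le\mu/4+c_\mu(\Delta+\varrho_0)$, so this cell lies in $\mathcal E$ when $\Delta$ and $\varrho_0$ are small. Summing $W_k\le\mathsf c(k,a)+W_l$ along the path gives
$$
\hat V(x,W)\le V^*(x)+\mu/2+c_\mu(\Delta+\varrho_0).
$$
For fixed $\Delta$, the radius $\varrho_0$ is proportional to $\varrho$. It therefore suffices to take first $\Delta$, and then $\varrho$, small. ∎

### 5.4 Control Law

Fix, once and for all, a smooth probability density $\kappa$ supported in $\mathcal B(0,1)$, and let $\kappa_\rho(s):=\rho^{-n}\kappa(s/\rho)$. The gradient of the critic, smoothed at the scale of the estimation error, is
$$
\hat p(t):=\nabla\big(\hat V(\cdot,\hat W(t))*\kappa_{\xi(t)}\big)(\hat x(t)).
$$
The control signal is
$$
u(t):=\begin{cases}\pi(\hat x(t),\hat p(t)),&0\le t<\tau,\\[2pt] \operatorname{sat}\big(v(t)+\sigma(t)K(\hat x(t)-z(t))\big),&t\ge\tau,\end{cases} \tag{19}
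$$
where $\operatorname{sat}$ is the projection onto $\mathcal U$, and $(z,v)$ is the reference generated at time $\tau$ from $\hat x(\tau)$. Thus the controller averages over the states it cannot yet distinguish until time $\tau$, and then commits to one route. The weights are updated throughout.

## 6 Stability and Regret Analysis

Let $\gamma:=M+3$ and $\tau_0:=\min\{t_X,\rho_2,\rho_0/\gamma\}$. Neither number depends on the observer or the critic.

**Theorem 12.** *Let the system (1) be controlled by (19), with the weights updated by (17). Suppose that*

- *H1: Assumptions 1 and 3 hold,*
- *H2: $\tau\le\tau_0$, or equivalently $\xi(\tau_0)\le\tau_0$, and*
- *H3: the critic and the learning gain satisfy*
$$
\bar\iota:=\iota^*+\frac{(N+1)\overline W}{k_c\tau}<\overline W-c_1.
$$

*Then the following statements hold for every $x_0\in\mathcal K$ and every allowed prior and noise.*

*(a) The closed-loop solution exists for all $t\ge0$, with $x(t)\in\mathcal X\subset\mathcal S^\circ$ and $u(t)\in\mathcal U$.*

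*(b) The weights converge exponentially to $W$, and*
$$
\|x(t)\|\lesssim\exp(\lambda(N\Delta-t))(\|x_0\|+\tau)+\int_0^t\exp(-\lambda(t-s))\min\{\tau,\xi(s)\}\,ds. \tag{20}
$$

*(c) For every $T\ge\tau$,*
$$
\mathcal R_T(x_0)\lesssim\int_0^\tau\omega(x_0,\gamma\xi(t))^2\,dt+\tau\,\omega(x_0,\gamma\tau)+\int_\tau^T\xi^2\,dt+\bar\iota. \tag{21}
$$
*Consequently,*
$$
\sup_{\mathcal K}\mathcal R_T\lesssim\tau+\int_\tau^T\xi^2\,dt+\bar\iota,\qquad
\int_{\mathcal K}\mathcal R_T\,dx_0\lesssim\int_0^\tau\bar\xi\,dt+\int_\tau^T\xi^2\,dt+\bar\iota. \tag{22}
$$
*If $V^*$ is of class $C^2$ near $\Omega$, then*
$$
\sup_{\mathcal K}\mathcal R_T\lesssim\tau^2+\int_0^T\bar\xi^2\,dt+\bar\iota. \tag{23}
$$

**PROOF.** *Critic error.* Let $\iota(t):=\sup_\Omega|\hat V(\cdot,\hat W(t))-V^*|$. By Lemma 10, $\iota$ is nonincreasing and $\iota\le\iota^*+\overline WE_N$. Since $\int_0^\infty E_N\,dt=(N+1)/k_c$,
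$$
\iota(\tau)\le\frac1\tau\int_0^\tau\iota(t)\,dt\le\bar\iota. \tag{24}
$$

*Before the decision.* The input is smooth in $\hat x$, continuous in $t$, and takes values in $\mathcal U$. The solution therefore exists on $[0,\tau]$, and $\|x(t)-x_0\|\le Mt<\rho_0$. Since $\xi(t)\ge\tau\ge t$ on this interval,
$$
x(t)\in\overline{\mathcal B}(\hat x(t),\xi(t))\subset\mathcal B(x_0,\gamma\xi(t)). \tag{25}
$$
Write $\omega_t:=\omega(x_0,\gamma\xi(t))$. It is claimed that, for almost every $t<\tau$,
$$
\frac d{dt}V^*(x(t))+r(x(t),u(t))\lesssim\omega_t^2+\frac{\iota(t)}{\xi(t)}. \tag{26}
$$
The left side is bounded by a constant, which settles the case $\gamma\xi(t)>\rho_0$, where $\omega_t=1$.

Otherwise, the balls in (25) lie in $\Omega$. The vector $\hat p$ differs from $(\nabla V^**\kappa_\xi)(\hat x)$ by at most $c\,\iota/\xi$, and the latter is an average of gradients over $\mathcal B(\hat x,\xi)$. Let $s\in\mathcal B(x_0,\gamma\xi)$ be a point of differentiability, and put $a:=\nabla V^*(s)g(s)$ and $\hat a:=\hat p\,g(\hat x)$. Since $\|s-\hat x\|\le2\omega_t$,
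$$
\|a-\hat a\|\le\|\nabla V^*(s)\|\,\|g(s)-g(\hat x)\|+\|\nabla V^*(s)-\hat p\|\,\|g(\hat x)\|\lesssim\omega_t+\iota/\xi.
$$
The input $u$ minimizes $\hat au+U(u)$, and $\tanh$ is Lipschitz. Hence, by (15),
$$
H(s,\nabla V^*(s),u)=a(u-u^*(s))+U(u)-U(u^*(s))\le(a-\hat a)(u-u^*(s))\lesssim\|a-\hat a\|^2.
$$
The left side is also bounded by a constant, so it is at most $c(\omega_t^2+\iota/\xi)$. Letting $s\to x(t)$, taking convex combinations, and applying the chain rule proves (26).

Integrating (26), and using $\xi\ge\tau$ and (24), gives
$$
\int_0^\tau r\,dt+V^*(x(\tau))-V^*(x_0)\lesssim\int_0^\tau\omega_t^2\,dt+\bar\iota. \tag{27}
$$

*Safety after the decision.* Let $z_0:=\hat x(\tau)$ and $e_0:=\tilde x(\tau)$, so that $\|e_0\|\le\tau\le\rho_2$. By (25) and H2, $z_0\in\Omega$. By (24) and H3,
$$
\hat V(z_0,\hat W(\tau))\le V^*(z_0)+\bar\iota<\overline W. \tag{28}
$$
Lemma 10 thus provides an admissible reference whose cost is at most $V^*(z_0)+\bar\iota$.

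On any interval $[\tau,T]$ on which the solution exists and $x\in\mathcal X$, Assumption 3 gives $\|\tilde x\|\le\xi\le\tau$. Let $\eta$ equal $\tilde x$ on this interval and zero afterward, and start (11) at time $\tau$. By Lemma 7, the input in (11) lies in $\mathcal U$, so saturation does not alter it. By uniqueness, the solution of (11) coincides with the closed-loop state on $[\tau,T]$. Hence $\|x-z\|\le\rho_X/2$ there, and $x$ cannot reach the boundary of $\mathcal X$. The solution therefore continues for all time, which proves (a).

*Convergence.* Convergence of the weights follows from (18). By (16), $\hat V(z_0,\hat W(\tau))\lesssim\|z_0\|^2$. Since $\frac d{dt}\|z\|^2\lesssim r(z,v)$, Lemma 10 gives $\|z(t)\|\lesssim\|z_0\|\lesssim\|x_0\|+\tau$.

After time $\tau+N\Delta$, the reference uses $v=Kz$, and (5) gives $\frac d{dt}\Phi(z)\le-2\lambda\Phi(z)$. Combining these bounds with (12) proves (20) for $t\ge\tau$. For $t\le\tau$, it follows from $\|x(t)\|\le\|x_0\|+M\tau$.

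*Regret after the decision.* Fix $T\ge\tau$ and define $\eta$ as above. The solution of (11) remains admissible after $T$, and the solution with data $(-e_0,-\eta)$ is admissible as well. Therefore,
$$
\int_\tau^Tr\,dt+V^*(x(T))\le\mathcal J(e_0,\eta),\qquad V^*(z_0-e_0)\le\mathcal J(-e_0,-\eta).
$$
Adding these inequalities, and using (13), (28), and $x(\tau)=z_0+e_0$, yields
$$
\begin{aligned}
\int_\tau^Tr\,dt+V^*(x(T))-V^*(x(\tau))\le{}&\big[2V^*(z_0)-V^*(z_0+e_0)-V^*(z_0-e_0)\big]\\
&+2\bar\iota+c\Big(\tau^2+\int_\tau^T\xi^2\,dt\Big).
\end{aligned} \tag{29}
$$
By (25), the segment from $z_0-e_0$ to $z_0+e_0$ lies in $\mathcal B(x_0,\gamma\tau)$. The chain rule on its two halves bounds the bracket by $\|e_0\|\,\omega_\tau\le\tau\omega_\tau$. Also, $\tau^2\le\tau\omega_\tau$. Adding (27) and (29) proves (21).

The bounds (22) follow from Lemma 9, Fubini's theorem, and the inequalities $\omega^2\lesssim\omega$ and $\tau^2\le\int_0^\tau\bar\xi\,dt$. If $V^*$ is of class $C^2$ near $\Omega$, then $\omega(x_0,\rho)\lesssim\min\{1,\rho\}$, which gives (23). ∎

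**Remark 13.** By Lemma 11, H3 can always be met, with $\bar\iota$ as small as desired. Parts (a) and (b) use H3 only through the inequality $\hat V(\hat x(\tau),\hat W(\tau))<\overline W$, which can be checked online. Hypothesis H2 does not restrict $\xi(0)$, so a fast observer can compensate for a poor prior.

With the error bound (8) used in [1], the vector $(x,\tilde x,W-\hat W)$ converges exponentially to zero, and the infinite-horizon cost is at most $V^*(x_0)+c(\tau+\tau^2/\alpha+\bar\iota)$. With (9), $\limsup_{t\to\infty}\|x(t)\|\lesssim\nu$. In both cases the ultimate bound is independent of the approximation error of the critic.

## 7 Lower Bounds on the Regret

The following definition formalizes a choice between two routes.

**Definition 14.** The optimal feedback *jumps along* a unit vector $\mathbf n$ at $\bar x\in\operatorname{Int}\mathcal K$ if there are a row vector $\mathbf m$, numbers $u_-<u_+$, and a Lipschitz function $\varsigma:\mathbb R^n\to\mathbb R$ with
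$$
\varsigma(\bar x)=0,\qquad \varsigma(x+s\mathbf n)=\varsigma(x)+s,
$$
such that, at the points of differentiability of $V^*$ near $\bar x$, $\mathbf mu^*\ge u_+$ where $\varsigma>0$, and $\mathbf mu^*\le u_-$ where $\varsigma<0$.

For instance, suppose that $V^*=\min\{V_1,V_2\}$ near $\bar x$, where $V_1$ and $V_2$ are of class $C^1$ and agree at $\bar x$. By the implicit function theorem and (3), a jump occurs if $p:=\nabla(V_1-V_2)(\bar x)$ satisfies $p\mathbf n\ne0$ and $pg(\bar x)\ne0$.

**Theorem 15.** *Let Assumption 1 hold. Let $\xi$ be continuous, positive, and nonincreasing, with $\tau\le\tau_0$, and let the sensor be $\xi$-blind along $\mathbf n$. The following statements hold for every causal controller and every $T\ge1$.*

*(a) If the optimal feedback jumps along $\mathbf n$ at some $\bar x\in\operatorname{Int}\mathcal K$, then*
$$
\sup_{\mathcal K}\mathcal R_T\gtrsim\tau,\qquad \int_{\mathcal K}\mathcal R_T\,dx_0\gtrsim\int_0^\tau\bar\xi\,dt.
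$$

*(b) If $V^*$ is of class $C^2$ near some $\bar x\in\operatorname{Int}\mathcal K$ with $\nabla u^*(\bar x)\mathbf n\ne0$, then*
$$
\int_{\mathcal K}\mathcal R_T\,dx_0\gtrsim\sup_{0<t\le t_X}t\,\bar\xi(t)^2.
$$

*The constants may depend on $\bar x$, $\mathbf n$, and $\beta$, but not on $\xi$ or on the controller.*

**PROOF.** Let $\mathcal N\subset\mathcal K$ be a small ball centered at $\bar x$. Consider initial states $x_0^\pm=x\pm s\mathbf n\in\mathcal N$, where $0<t\le t_X$ and $0<s\le\beta\xi(t)$.

Run the controller from $x_0^+$ with prior $x$ and no noise. Let $u$ be the resulting input, and let $x^\pm(\cdot)$ be the trajectories from $x_0^\pm$ under $u$. By Definition 4, the prior $x$ and the noise $C(x^+-x^-)$ on $[0,t]$ are allowed for the initial state $x_0^-$. They reproduce the same data, so the controller applies $u$ on $[0,t]$ in both cases.

If both trajectories stay in $\mathcal N$ up to a time $t'\le t$, monotonicity of the regret in the horizon gives
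$$
\mathcal R_T(x_0^+)+\mathcal R_T(x_0^-)\ge\int_0^{t'}(G^++G^-),\qquad G^\pm:=\frac d{dt}V^*(x^\pm)+r(x^\pm,u). \tag{30}
$$

(a) Write $[\cdot]_+$ for the positive part. By (15) and the chain rule, $G^+\gtrsim[u_+-\mathbf mu]_+^2$ while $\varsigma(x^+)>0$, and $G^-\gtrsim[\mathbf mu-u_-]_+^2$ while $\varsigma(x^-)<0$. The two positive parts add up to at least $u_+-u_-$. Hence $G^++G^-\gtrsim1$ while both trajectories remain on their initial sides.

Let $\Sigma$ be a small piece of the surface $\{\varsigma=0\}$ around $\bar x$. Since the speed is bounded and $\varsigma$ is Lipschitz, there are $\beta_1\in(0,1]$ and $\beta_2\in(0,\beta]$ such that, for $x\in\Sigma$ and $0<s\le\beta_2$, both trajectories stay in $\mathcal N$ and on their initial sides up to time $\beta_1s$. Put
$$
t_*:=\tfrac12\beta_1\beta_2\tau,\qquad I_t:=\big[\tfrac12\beta_2\bar\xi(t),\ \beta_2\bar\xi(t)\big].
$$
If $0<t\le t_*$ and $s\in I_t$, then $\bar\xi(t)\ge\tau$, so $t\le\beta_1s$. Thus (30) gives
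$$
\mathcal R_T(x+s\mathbf n)+\mathcal R_T(x-s\mathbf n)\gtrsim t. \tag{31}
$$
The choice $t=t_*$ proves the first bound.

For fixed $s$, (31) bounds the left side from below by a constant times the measure of $\{t\in(0,t_*]:s\in I_t\}$. The integral of this measure over $s$ is
$$
\frac{\beta_2}2\int_0^{t_*}\bar\xi\,dt\ge\frac{\beta_2t_*}{2\tau}\int_0^\tau\bar\xi\,dt,
$$
because $\bar\xi$ is nonincreasing. The set $\Sigma$ is a graph over an open subset of $\mathbf n^\perp$. Fubini's theorem, applied to any measurable majorant of $\mathcal R_T$, gives the second bound.

(b) Under a common input, $\|x^+(t')-x^-(t')-2s\mathbf n\|\lesssim st'$. The function $u^*$ is of class $C^1$ near $\bar x$, with $\nabla u^*(\bar x)\mathbf n\ne0$. Hence there are $t_1>0$, $\beta_2\in(0,\beta]$, and a ball $\mathcal N'$ around $\bar x$ with the following property. For $x\in\mathcal N'$ and $s\le\beta_2$, both trajectories stay in $\mathcal N$ and satisfy $\|u^*(x^+)-u^*(x^-)\|\gtrsim s$ on $[0,t_1]$.

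By (15), $G^++G^-\gtrsim s^2$ on this interval. Given $t\le t_X$, take $s=\beta_2\bar\xi(t)$ and $t'=\min\{t,t_1\}\gtrsim t$ in (30), and integrate over $x\in\mathcal N'$. ∎

The *worst-case* and *average minimax regrets* are the infima, over all causal controllers, of $\sup_{\mathcal K}\mathcal R_T$ and of the mean of $\mathcal R_T$ over $\mathcal K$, respectively.

**Corollary 16.** *Let Assumption 1 hold, fix $T\ge1$, and consider either of the following sensing models.*

- *(E) There is no noise, Assumption 3 holds with (8) for fixed $c_\xi$ and $\alpha$, and shifts of the initial state along $\mathbf n$ do not affect the output.*
- *(N) The system is triangular with index $d$, $\epsilon_0=\infty$, and $\mathbf n$ lies in the last block.*

*Say that the jump case holds if the hypothesis of Theorem 15(a) is satisfied. Say that the smooth case holds if $V^*$ is of class $C^2$ near $\Omega$ and the hypothesis of Theorem 15(b) is satisfied. As $\epsilon_0\to0$ in (E), or $\nu\to0$ in (N), the minimax regrets have the following exact orders.*

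| Sensing model | Jump, worst case | Jump, average | Smooth, both criteria |
|---|---|---|---|
| (E) | $\epsilon_0$ | $\epsilon_0^2$ | $\epsilon_0^2$ |
| (N), $d=1$ | $\nu$ | $\nu^2$ | $\nu^2$ |
| (N), $d=2$ | $\nu^{1/2}$ | $\nu\ln(1/\nu)$ | $\nu$ |
| (N), $d\ge3$ | $\nu^{1/d}$ | $\nu^{1/(d-1)}$ | $\nu^{1/(d-1)}$ |

*Each entry is attained by the controller (19) with $\bar\iota\le\tau^2$. In (E), the constants may depend on $c_\xi$ and $\alpha$, but not on $T$. In (N), the upper bounds depend on $T$ only through an additional term $c\nu^2T$.*

**PROOF.** Blindness follows from Remark 5 and Lemma 6. In both models $\tau\to0$, so H2 and H3 eventually hold. Since $\int_\tau^1\xi^2\,dt\le\tau^2\le\int_0^\tau\bar\xi\,dt\le\tau$, Theorems 12 and 15 show that, for $T=1$, the two entries in the jump case have the orders $\tau$ and $\int_0^\tau\bar\xi\,dt$. In the smooth case, both criteria lie between constant multiples of
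$$
\sup_{t\le t_X}t\,\bar\xi(t)^2\qquad\text{and}\qquad\tau^2+\int_0^1\bar\xi^2\,dt. \tag{32}
$$

In (E), $\xi\asymp\epsilon_0$ on $[0,1]$. In (N) with $d=1$, $\xi\asymp\nu$. This gives the first two rows.

For $d\ge2$, (9) gives $\bar\xi(t)\asymp\min\{1,\nu t^{1-d}\}$ on $(0,1]$, so $\tau\asymp\nu^{1/d}$. With $t_\nu:=\nu^{1/(d-1)}$,
$$
\int_0^\tau\bar\xi\,dt\asymp t_\nu+\nu\int_{t_\nu}^\tau t^{1-d}\,dt.
$$
This has order $\nu\ln(1/\nu)$ for $d=2$, and order $t_\nu$ for $d\ge3$. Both quantities in (32) have order $t_\nu$, since $2/d\ge1/(d-1)$.

Finally, for $T>1$, the additional term $\int_1^T\xi^2\,dt$ is at most $c\epsilon_0^2$ in (E), and at most $c\nu^2T$ in (N). ∎

The exponent $1/d$ also occurs in the differentiation of noisy signals with an unknown highest derivative [22]. Its origin here is different. The model is known and the eventual estimation error is $O(\nu)$, but waiting for a time $t$ costs order $t$, while deciding at time $t$ costs order $\nu t^{1-d}$.

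## 8 Analytical Examples

### 8.1 The Benchmark System

The system simulated in [1] has $\dot x_1=-x_1+x_2$, $y=x_2$, smooth data, and a quadratic state cost. Its linearization,
$$
\nabla f(0)=\begin{bmatrix}-1&1\\-1/2&4\end{bmatrix},\qquad g(0)=\begin{bmatrix}0\\3\end{bmatrix},
$$
is controllable. The observer $\dot{\hat x}_1=-\hat x_1+y$, $\hat x_2=y$ satisfies (8) with $c_\xi=\alpha=1$. Theorem 12 therefore applies to both safe sets studied in [1], provided that $\epsilon_0$ is small enough.

### 8.2 Obstacle Avoidance

This example shows that the jump case of Corollary 16 occurs in every row. Consider
$$
\dot a=-a,\qquad \dot b=-b+u,\qquad \bar u=4,\quad R=20,\quad Q=a^2+b^2.
$$
The obstacle is the closed disc of radius $1/2$ centered at $(1,0)$. Let $h=\chi((a-1)^2+b^2-1/4)$, where $\chi$ is smooth and nondecreasing, equals the identity on $(-\infty,1/8]$, and is constant on $[1/2,\infty)$.

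The barrier (6) is then even in $b$ and nonincreasing in $|b|$, and $c_\star=\infty$. Every state with $a\ge2$ lies in $\mathcal D$, because full input away from the axis gives $|b|\ge1$ by the time $a=3/2$. Select $c_0$ so that $\bar x:=(5/2,0)\in\operatorname{Int}\mathcal K$.

It is claimed that
$$
V^*(a,s)\le V^*(a,0)-s,\qquad 2\le a\le3,\quad 0<s\le\tfrac12. \tag{33}
$$
Take any admissible pair of finite cost from $(a,0)$. Replacing $(b,u)$ by $(|b|,u\operatorname{sgn}b)$ does not increase the cost, so it may be assumed that $b\ge0$. To clear the obstacle, $b$ must first reach $1/2$ at some time $t_1<\ln3<1.1$. By the Cauchy–Schwarz inequality, $\int_0^{t_1}u^2\,dt\ge1/(4t_1)$.

Put $\mu:=2s\exp(-t_1)\in[2s/3,1]$. From $(a,s)$, apply $(1-\mu)u$ until $t_1$, and $u$ afterward. On $[0,t_1]$, the new trajectory is $b'=(1-\mu)b+s\exp(-t)$. It satisfies $b\le b'\le b+s$ and $b'(t_1)=b(t_1)$. It is therefore safe, and the three parts of the cost change as follows.

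- The barrier cost does not increase.
- The quadratic cost increases by at most $\frac32st_1\le1.65s$.
- By convexity of $U$, the control cost decreases by at least $\mu\int_0^{t_1}U(u)\,dt\ge5\mu/t_1\ge3s$.

This proves (33).

By Lemma 8, $V^*(a,b)-c_Vb^2$ is concave in $b$ near $\bar x$. Together with (33), this gives $\partial_bV^*\le-1+c_Vb\le-1/2$ at all points of differentiability near $\bar x$ with $b>0$. Hence $u^*\ge4\tanh(1/320)$ there, and by symmetry $u^*\le-4\tanh(1/320)$ for $b<0$. The optimal feedback thus jumps along the $b$-axis. The output $y=a$ with an open-loop observer gives model (E), and $y=(a,b)+w$ gives model (N) with $d=1$.

For $d\ge2$, append the states $\zeta=(\zeta_1,\dots,\zeta_{d-1})$, with $\dot\zeta_i=-\zeta_i+\zeta_{i+1}$ and $\zeta_d:=b$, and measure $(a,\zeta_1)$. This system is triangular with index $d$, and its last block is $b$. Use the positive definite state cost
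$$
Q=a^2+\zeta_1^2+\sum_{i=1}^{d-1}(\zeta_i-\zeta_{i+1})^2=a^2+b^2-\frac d{dt}\|\zeta\|^2.
$$
Finite cost in either problem implies $b\in L^2$, and hence $\zeta\to0$. The new value function is therefore $V^*(a,b)+\|\zeta\|^2$, and the jump persists.

The smooth case occurs for the same dynamics without the obstacle. Take $h\equiv1$, $B=0$, and
$$
Q=-2x^\top f(x)+2\bar u^2R\ln\cosh\big(b/(\bar uR)\big).
$$
The first term is a positive definite quadratic form, and $\min_uH(x,2x^\top,u)=0$. Hence $V^*=\|x\|^2$ and $u^*=-\bar u\tanh(b/(\bar uR))$, whose derivative in $b$ is nonzero.

**Remark 17.** In the planar obstacle problem, a trajectory from $(2,b_0)$ satisfies $a=1$ and $|b-b_0/2|\le2$ at time $\ln2$. Suppose that closed-loop trajectories depend continuously on $b_0\in[-4,4]$. By the intermediate value theorem, one of them reaches the center of the obstacle, although all these initial states lie in $\mathcal D$. A discontinuous decision, such as the one in (19), is thus unavoidable (cf. [15]). Continuous dependence is automatic when $y=a$ and the prior is fixed at $(2,0)$. No controller is therefore safe on this segment when $\epsilon_0\ge4$, so a restriction such as H2 cannot be omitted.

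## 9 Conclusion

A critic-only output-feedback controller has been developed for known, input-constrained nonlinear systems. Under the hypotheses of Theorem 12, it keeps the true state safe while learning, and it regulates that state exponentially when the observer converges exponentially. Under the sensing and nondegeneracy conditions of Corollary 16, its regret has the least possible order, both in the worst case and on average over initial states.

The rates concern information, not computation. The size of the critic grows exponentially with the state dimension, the learning gain may be large, and the constants are not optimized. The analysis also relies on an exact model, since after the decision time the feedback acts only when the reference is near the origin. Process disturbances, unknown dynamics, and sharp leading constants are not treated.
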